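# A short proof of the oracle property of the seamless $L_0$ penalty in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Li, Wang and Lin (2012) that seamless $L_0$ (SELO) penalized likelihood has the oracle property when $p^5/n\to0$. Earlier proofs treat the rate of convergence, sparsity and asymptotic normality in successive stages. We instead minimize the objective over a ball centred at an explicit linear function of the score. After one Taylor expansion, two comparisons of objective values show that the minimizer has the correct support and lies within $o_p(n^{-1/2})$ of the centre. All three conclusions follow, under a weaker condition on the tuning parameters. The same expansion gives a short proof of the companion theorem on BIC, without its restriction on the size of the true model.

**Key words:** BIC; Diverging number of parameters; Model selection; Oracle property; Penalized likelihood; SELO penalty.

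## 1 Introduction

Penalized likelihood selects the variables of a generalized linear model (GLM) and estimates their coefficients in one optimization. Such a procedure has the oracle property (Fan and Li 2001) if it finds the true model with probability tending to one and estimates the coefficients as efficiently as maximum likelihood in that model. Dicker et al. (2013) introduced the SELO penalty, a continuous approximation to the $L_0$ penalty, and proved this property for linear regression. Li et al. (2012) proved it for GLMs with $p^5/n\to0$, and also showed that tuning by BIC is consistent.

The proof of Li et al. (2012) follows Fan and Peng (2004) and has three stages, each with its own expansion. The objective is bounded below on a sphere to obtain a rate. The signs of its partial derivatives are then determined to obtain sparsity. Finally, the estimating equations are expanded to obtain normality. Ciuperca (2015) passes through the same three stages for SELO quantile regression.

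Other routes are known for related penalties. Fan and Lv (2011) prove a rate within the true model, verify optimality conditions in the full space, and then derive normality. Kwon and Kim (2012) show that the maximum likelihood estimator of the true model is itself a local optimum for the SCAD penalty. That argument needs a penalty that is flat away from zero, whereas the derivative of the SELO penalty never vanishes.

In this paper we minimize over a ball centred at the *linearized* oracle estimator. This centre already has the required support, rate and limit law. Comparing the minimizer with its projection on the true model shows that it is sparse, and comparing it with the centre shows that the two are asymptotically equivalent. The proof needs no preliminary rate, no estimating equation or other differential optimality condition, and no theory of maximum likelihood estimators. Its only probabilistic tools are Markov's inequality and the central limit theorem.

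The ingredients have precedents. Centring at the minimizer of an approximating quadratic is the device of Pollard (1991) and Hjort and Pollard (1993, Lemma 2) for convex criteria. Comparison with the projection goes back to Fan and Li (2001), and Dicker et al. (2013) and Ciuperca (2015) combine it with a linear lower bound on the SELO penalty. Our moment bounds are those of Fan and Peng (2004), and we derive them in full. The contribution here is the arrangement, which removes the separate stages.

For BIC, bounding the gain from overfitting by the largest residual score follows Wang et al. (2009) and Kim et al. (2012) in linear models. Kim and Jeon (2016) use quadratic bounds for more general losses. Luo and Chen (2011) and Fan and Tang (2013) allow a growing true model for other criteria and under other assumptions.

Section 2 defines the procedure, Section 3 states the theorems, and Section 4 discusses the argument. Complete proofs are in the Appendix.

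## 2 Methods

### 2.1 Penalized likelihood

The data are $D_i=(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i$ follows a GLM with linear predictor $\beta_0+\sum_{j=1}^p\beta_jX_{ij}$. Write $f(D,\beta)$ for the density of one observation, and put

$$\ell_n(\beta)=\sum_{i=1}^n\log f(D_i,\beta),\qquad L(\beta)=-\frac1n\ell_n(\beta).$$

The SELO-GLM objective, in which the intercept is not penalized, is

$$Q(\beta)=L(\beta)+\sum_{j=1}^p p_{SELO}(\beta_j).\tag{1}$$

### 2.2 The SELO penalty

For tuning parameters $\lambda,\tau>0$,

$$p_{SELO}(t)=\frac{\lambda}{\log2}\log\Big(1+\frac{|t|}{|t|+\tau}\Big).$$

Besides continuity, we use two properties of this function. Since $x\le\log_2(1+x)\le1$ on $[0,1]$,

$$\frac{\lambda|t|}{|t|+\tau}\le p_{SELO}(t)\le\lambda.\tag{2}$$

Since $2\log2>1$, for $t\ne0$,

$$|p_{SELO}'(t)|=\frac{\lambda\tau}{(\log2)(|t|+\tau)(2|t|+\tau)}\le\frac{\lambda\tau}{t^2}.\tag{3}$$

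## 3 Theoretical Properties

### 3.1 Setup and notation

The dimension $p$, the true parameter $\beta^*$ and the tuning parameters may all depend on $n$. We usually omit this index. Let

$$\alpha(\beta)=\{j\ge1:\beta_j\ne0\},\qquad A=\alpha(\beta^*),\qquad S=A\cup\{0\},$$

$$\rho=\min_{j\in A}|\beta_j^*|,\qquad \delta_n=\sqrt{p/n}.$$

Conditions and terms involving $\rho$ are dropped if $A$ is empty. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Expectations are taken under $\beta^*$.

The scores, their average and the Fisher information are

$$\xi_i=\nabla\log f(D_i,\beta^*),\qquad s=\frac1n\sum_{i=1}^n\xi_i,\qquad I=E\,\xi_1\xi_1^T.$$

With $I_S$ the $S\times S$ block of $I$, define the linearized oracle estimator $\beta^\circ$ by

$$\beta^\circ_S=\beta^*_S+I_S^{-1}s_S,\qquad\beta^\circ_{S^c}=0.\tag{4}$$

It depends on $\beta^*$ and serves only to locate a local minimum of $Q$.

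### 3.2 The oracle property of SELO-GLM

We use the following parts of the conditions of Li et al. (2012), keeping their labels.

**(A)** The $D_i$ are i.i.d., $E\xi_1=0$, and $I=-E\nabla^2\log f(D_1,\beta^*)$.

**(B)** The eigenvalues of $I$ lie between positive constants $C_1$ and $C_2$. For all $j,k$,
$$E(\xi_{1j}\xi_{1k})^2\le C_3,\qquad E\{\partial_j\partial_k\log f(D_1,\beta^*)\}^2\le C_4.$$

**(C)** On a large enough open neighbourhood $\omega_n$ of $\beta^*$, the function $\log f(D,\cdot)$ is almost surely three times differentiable, and
$$|\partial_j\partial_k\partial_l\log f(D,\beta)|\le M_{jkl}(D),\qquad EM_{jkl}(D_1)^2\le C_5.$$

**(D)** $\lambda/\rho^2\to0$.

"Large enough" in (C) means what the original proof also requires: for each fixed $K$, the set $\omega_n$ eventually contains the ball of radius $K\delta_n$ about $\beta^*$.

**Theorem 1** *Assume (A)–(D), $p^5/n\to0$, $\tau=O\{(pn)^{-1/2}\}$ and $n\lambda/p\to\infty$. Let $\hat\beta$ minimize $Q$ over the ball $\|\beta-\beta^\circ\|\le\delta_n$. With probability tending to one, $\hat\beta$ exists and is a local minimizer of $Q$. Moreover,*

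$$\|\hat\beta-\beta^\circ\|=o_p(n^{-1/2}),\tag{5}$$

*and the following hold.*

*(i) [Estimation consistency]* $\ \|\hat\beta-\beta^*\|=O_p(\sqrt{p/n})$.

*(ii) [Model selection consistency]* $\ P\{\alpha(\hat\beta)=A\}\to1$.

*(iii) [Asymptotic normality and efficiency] For fixed $q$ and any $q\times|S|$ matrices $B_n$ with $B_nB_n^T\to G$,*
$$\sqrt n\,B_nI_S^{1/2}(\hat\beta_S-\beta^*_S)\to N(0,G)\quad\text{in distribution.}$$

The proof is in Appendix A.1. This result contains Theorem 1 of Li et al. (2012), who assume $\lambda\tau(n/p)^{3/2}\to\infty$ in place of $n\lambda/p\to\infty$. Indeed, the bound on $\tau$ gives $\lambda\tau(n/p)^{3/2}=O(n\lambda/p^2)$, so their assumption forces $n\lambda/p^2\to\infty$.

Where the main text of that paper and its appendix differ, we follow the appendix. Thus $\lambda$ enters (1) only once, (C) bounds derivatives of $\log f$, and the intercept is excluded in (ii) and included in (iii). Also, the information matrix in (iii) carries the exponent $1/2$, as in their equation (A.6). Its absence from their statement is a misprint: if $I$ were four times the identity, the printed statistic would have limiting covariance $4G$.

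### 3.3 Tuning parameter selection for SELO-GLM

Counting the intercept as always selected, let

$$BIC(\beta)=-2\ell_n(\beta)+\{1+|\alpha(\beta)|\}\log n.$$

As in the proof of Theorem 2 of Li et al. (2012), we now take the link to be canonical. We use this only through the convexity of $L$, with $L=\infty$ outside the parameter space. Let $H_n=-\nabla^2\ell_n$. We need three of their further conditions, the first two only with probability tending to one.

**(E)** The eigenvalues of $H_n(\beta^*)/n$ lie between $C_1$ and $C_2$.

**(F)** For each $\epsilon>0$ there is a constant $\delta>0$ such that $(1-\epsilon)H_n(\beta^*)\le H_n(\beta)\le(1+\epsilon)H_n(\beta^*)$ whenever $\|\beta-\beta^*\|\le\delta$.

**(H)** $\rho>Cn^{-1/5}$ for a constant $C>0$.

Here (F) is their condition applied to the full model.

**Theorem 2** *Assume the conditions of Theorem 1, convexity of $L$, and (E), (F), (H). Let $\hat\beta$ be as in Theorem 1.*

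*(a) [Underfitted models]*
$$P\Big\{\inf_{\beta:\ \alpha(\beta)\not\supseteq A}BIC(\beta)>BIC(\hat\beta)\Big\}\to1.$$

*(b) [Overfitted models] If $\log p=o(\log n)$, then*
$$P\Big\{\inf_{\beta:\ \alpha(\beta)\supsetneq A}BIC(\beta)>BIC(\hat\beta)\Big\}\to1.$$

*(c) [Global minimizers] If $p\lambda\to0$, then $Q$ has a global minimizer with probability tending to one. Theorem 1 and parts (a) and (b) remain true when $\hat\beta$ is any global minimizer.*

The proof is in Appendix A.2. The infima range over all coefficient vectors, so they cover the SELO-GLM fits at every other value of the tuning parameters. Hence (a) and (b) imply Theorem 2 of Li et al. (2012). They do not need that theorem's design condition (G), its restriction $|A|=o(\log n)$, or its condition $\lambda pn^{2/5}/\log n\to0$. The last of these implies $p\lambda\to0$, so by (c) their theorem also follows if the estimator is understood to be a global minimizer.

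## 4 Discussions

The argument rests on two scales. On the ball, the gradient of $L$ has order $\sqrt{p/n}$, while by (2) a null coordinate costs at least a multiple of $\lambda\sqrt{n/p}$ per unit length. The condition $n\lambda/p\to\infty$ therefore forces the null coordinates to zero. On the signal coordinates, (3) makes the gradient of the penalty $o(n^{-1/2})$, so it can be absorbed in the Taylor remainder.

Using the value of the penalty near zero, rather than its derivative, is what removes the lower bound on $\tau$. It also allows Theorem 1 to cover any $\rho\gg\sqrt{p/n}$, whereas the original tuning conditions require $\rho\gg p/\sqrt n$. The proofs apply unchanged to any continuous penalty that is continuously differentiable away from zero and obeys the bounds (2) and (3). We have not weakened the condition $p^5/n\to0$, which is used in full only for the third-derivative term in (A.2).

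## Appendix

We use two classical results. In both, for each $n$ the variables $w_1,\dots,w_n$ are i.i.d. with mean zero, their law may depend on $n$, and $W_n=n^{-1/2}\sum_iw_i$.

- *Central limit theorem* (Lyapunov's case of van der Vaart 1998, Proposition 2.27). If $w_1\in\mathbb R^q$, $\operatorname{Cov}(w_1)\to G$ and $E\|w_1\|^4=o(n)$, then $W_n\to N(0,G)$ in distribution.
- *Berry–Esseen inequality* (Feller 1971, Section XVI.5), used only for Theorem 2(b). If $w_1$ is real with variance $\sigma^2>0$, then $\sup_t|P(W_n\le\sigma t)-\Phi(t)|\le3E|w_1|^3/(\sigma^3\sqrt n)$.

### A.1. Proof of Theorem 1

Let $\mathcal B=\{\beta:\|\beta-\beta^\circ\|\le r\}$. The theorem concerns $r=\delta_n$. For use in Theorem 2(c), we allow any random radius with $\delta_n\le r=O_p(\delta_n)$.

Put $z=I(\beta^\circ-\beta^*)-s$. Since $E\|s\|^2=\operatorname{tr}(I)/n\le C_2(p+1)/n$, (4) and (B) give

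$$z_S=0,\qquad\|z\|=O_p(\delta_n),\qquad\sup_{\beta\in\mathcal B}\|\beta-\beta^*\|=O_p(\delta_n).\tag{A.1}$$

By assumption, $\delta_n^2=o(\lambda)$ and $\lambda=o(\rho^2)$. So with probability tending to one, $\mathcal B\subset\omega_n$ and $|\beta_j|\ge\rho/2$ for all $\beta\in\mathcal B$ and $j\in A$. We work on this event. The continuous function $Q$ then attains its minimum on $\mathcal B$, and we write

$$Q(\beta)=F(\beta)+\sum_{j\notin S}p_{SELO}(\beta_j),\qquad F(\beta)=L(\beta)+\sum_{j\in A}p_{SELO}(\beta_j),$$

where $F$ is continuously differentiable on $\mathcal B$.

**Lemma 1** *The quantity $\eta=\sup_{\beta\in\mathcal B}\|\nabla F(\beta)-z-I(\beta-\beta^\circ)\|$ is $o_p(n^{-1/2})$.*

**Proof** Let $\Delta=\nabla^2L(\beta^*)-I$ and $M^2=\sum_{j,k,l}\{n^{-1}\sum_iM_{jkl}(D_i)\}^2$. By (A)–(C),
$$E\|\Delta\|_F^2\le C_4(p+1)^2/n,\qquad EM^2\le C_5(p+1)^3.$$
With $u=\beta-\beta^*$, we have $z+I(\beta-\beta^\circ)=\nabla L(\beta^*)+Iu$. Taylor's theorem for each coordinate of $\nabla L$, followed by the Cauchy–Schwarz inequality, gives uniformly on $\mathcal B$

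$$\begin{aligned}\|\nabla L(\beta)-z-I(\beta-\beta^\circ)\|&\le\|\Delta\|_F\|u\|+\tfrac12M\|u\|^2\\&=O_p(p^{5/2}/n)=o_p(n^{-1/2}).\end{aligned}\tag{A.2}$$

By (3) and (D), $\|\nabla F-\nabla L\|\le4\sqrt p\,\tau\lambda/\rho^2=o(n^{-1/2})$ on $\mathcal B$. ∎

**Proof of the theorem** We first compare $\hat\beta$ with its projection $\bar\beta=(\hat\beta_S,0)$. Because $\beta^\circ_{S^c}=0$, we have $\bar\beta\in\mathcal B$ and $|\hat\beta_j|\le r$ for $j\notin S$. By Lemma 1, $F$ is Lipschitz on $\mathcal B$ with constant $K=\|z\|+C_2r+\eta=O_p(\delta_n)$. Hence, by (2),

$$0\ge Q(\hat\beta)-Q(\bar\beta)\ge\Big(\frac{\lambda}{r+\tau}-K\Big)\sum_{j\notin S}|\hat\beta_j|.$$

Since $K(r+\tau)=O_p(\delta_n^2)=o_p(\lambda)$, the bracket is positive with probability tending to one, and then $\hat\beta_{S^c}=0$.

On that event we compare $\hat\beta$ with the centre. The vector $v=\hat\beta-\beta^\circ$ is supported on $S$, so $z^Tv=0$, and $Q=F$ at both points. By Lemma 1,

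$$0\ge Q(\hat\beta)-Q(\beta^\circ)=\int_0^1v^T\nabla F(\beta^\circ+tv)\,dt\ge\frac{C_1}2\|v\|^2-\eta\|v\|.$$

Thus $\|v\|\le2\eta/C_1$, which proves (5). As $r\ge n^{-1/2}$, with probability tending to one $\hat\beta$ is interior to $\mathcal B$ and so is a local minimizer of $Q$.

Part (i) follows from (A.1). Part (ii) follows from $\hat\beta_{S^c}=0$ and $|\hat\beta_j|\ge\rho/2$ for $j\in A$. For (iii), $\|B_n\|$ is bounded, so (4) and (5) give

$$\sqrt n\,B_nI_S^{1/2}(\hat\beta_S-\beta^*_S)=n^{-1/2}\sum_{i=1}^nw_i+o_p(1),\qquad w_i=B_nI_S^{-1/2}\xi_{i,S}.$$

The $w_i$ are i.i.d. with mean zero and covariance $B_nB_n^T\to G$. By (B), $E\|\xi_1\|^4\le C_3(p+1)^2$, so $E\|w_1\|^4=O(p^2)=o(n)$. The central limit theorem gives (iii). ∎

### A.2. Proof of Theorem 2

Inequalities below hold on an event of probability tending to one, simultaneously for all $\beta$ in the stated range. Write $v=\beta-\hat\beta$ and $g=\nabla L(\hat\beta)$. By (A.2) and (5),

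$$\|g-z\|=o_p(n^{-1/2}).\tag{A.3}$$

In particular, (A.1) gives $n\|g\|^2=O_p(p)$ and $n\|g_S\|^2=o_p(1)$.

Let $2\kappa$ be the radius given by (F) for $\epsilon=1/2$, and put $c=C_1/4$. Since $\|\hat\beta-\beta^*\|\le\kappa$, (E) and (F) give

$$L(\beta)-L(\hat\beta)\ge g^Tv+c\|v\|^2\qquad\text{for }\|v\|\le\kappa.\tag{A.4}$$

When $\|v\|=\kappa$, the right side is at least $c\kappa^2/2$. By convexity,

$$L(\beta)-L(\hat\beta)\ge c\kappa^2/2\qquad\text{for }\|v\|\ge\kappa.\tag{A.5}$$

For these $\beta$ we have $BIC(\beta)-BIC(\hat\beta)\ge cn\kappa^2-p\log n\to\infty$. So in (a) and (b) we may assume $\|v\|\le\kappa$.

Let $\alpha=\alpha(\beta)$. Then $v_j=0$ outside $S\cup\alpha$, and $|v_j|\ge\rho/2$ on $A\setminus\alpha$. In (A.4), apply the inequality $2(g_jv_j+cv_j^2)\ge cv_j^2-g_j^2/c$ to each $j\in S\cup\alpha$. This gives

$$\begin{aligned}BIC(\beta)-BIC(\hat\beta)\ge{}&|A\setminus\alpha|\Big(\frac{cn\rho^2}4-\log n\Big)\\&+\sum_{j\in\alpha\setminus A}\Big(\log n-\frac{ng_j^2}c\Big)-\frac{n\|g_S\|^2}c.\end{aligned}\tag{A.6}$$

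**Proof of (a)** Here $|A\setminus\alpha|\ge1$, and $n\rho^2\ge C^2n^{3/5}$ by (H). The right side of (A.6) is therefore at least $cn\rho^2/4-\log n-n\|g\|^2/c$. This bound does not depend on $\beta$, and it tends to infinity in probability because $n\|g\|^2=O_p(p)$. ∎

**Proof of (b)** Here the first term of (A.6) vanishes, the sum is nonempty, and the last term is $o_p(1)$. By (A.3), it suffices to show that $n\max_{j\notin S}z_j^2=o_p(\log n)$, for then the right side of (A.6) is at least $\frac12\log n$.

For $j\notin S$, we have $z_j=I_{jS}I_S^{-1}s_S-s_j=a_j^Ts$, where $a_j$ is nonrandom and $1\le\|a_j\|\le1+C_2/C_1$. Thus $w=a_j^T\xi_1$ has mean zero and variance between $C_1$ and $V=C_2(1+C_2/C_1)^2$. Also $E|w|^3\le(Ew^2\,Ew^4)^{1/2}=O(p)$, uniformly in $j$. The Berry–Esseen inequality, the normal tail bound and a union bound give, for each $\epsilon>0$,

$$P\Big(n\max_{j\notin S}z_j^2>\epsilon\log n\Big)\le2p\,n^{-\epsilon/(2V)}+O(p^2/\sqrt n).$$

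Both terms tend to zero, since $\log p=o(\log n)$. ∎

**Proof of (c)** Suppose $Q(\beta)\le Q(\hat\beta)$. By (2), $L(\beta)-L(\hat\beta)\le p\lambda\to0$, so (A.5) forces $\|v\|<\kappa$. For every $j\ge1$,

$$p_{SELO}(\hat\beta_j)-p_{SELO}(\beta_j)\le\frac{16\lambda}{\rho^2}\big(\tau|v_j|+v_j^2\big).$$

For $j\notin A$ this holds because $\hat\beta_j=0$. For $j\in A$ it follows from (3) and $|\hat\beta_j|\ge\rho/2$ when $|v_j|\le\rho/4$, and from (2) otherwise. Summing over $j$ and using (A.4), we obtain

$$\Big(c-\frac{16\lambda}{\rho^2}\Big)\|v\|^2\le\Big(\|g\|+\frac{16\sqrt p\,\tau\lambda}{\rho^2}\Big)\|v\|.$$

By (D) and (5), the whole set $\{\beta:Q(\beta)\le Q(\hat\beta)\}$ therefore lies in a ball about $\beta^\circ$ of some random radius $r$ with $\delta_n\le r=O_p(\delta_n)$. The global minimizers of $Q$ are exactly its minimizers over this ball, and Appendix A.1 applies to them. The proofs of (a) and (b) use only properties of $\hat\beta$ established there, so they apply as well. ∎
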